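# A Short Proof of the Complexity of Probabilistic Logic Programming under Inheritance with Overriding

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Lukasiewicz's complexity classification for probabilistic logic programming under inheritance with overriding. For propositional programs with rational bounds, deciding consistency is NP-complete, and computing tight $z$- and $lex$-consequences of consistent programs is $F\Delta_2^P$-complete, in both the general and the 1-conjunctive case. All lower bounds come from one program with three kinds of constraints, which expresses the maximum cut of a weighted graph. The upper bounds come from a small-model argument, in which one minimization handles both notions of entailment.

## 1 INTRODUCTION

Probabilistic logic programs attach probability intervals to rules [12]. Under logical entailment, the interval known for a class generally says little about its subclasses. Lukasiewicz [13] therefore equipped such programs with *$z$-entailment* and *$lex$-entailment*, under which a subclass inherits an interval unless more specific knowledge overrides it. His main computational theorem [13, Tables 1–2] determines the propositional complexity of these notions.

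The proofs for [13] are deferred to an extended report, which we have not consulted. We compare instead with the published arguments for closely related entailment relations [12, 14, 15], which we summarize from memory. There, NP-hardness comes from graph 3-colorability (see also [11, Theorem 2.1], which follows [6]), and $F\Delta_2^P$-hardness comes from a separate encoding of the traveling salesman problem. For membership, one first determines which layers of defaults, or how many defaults in each layer, can be kept, and then adapts an algorithm for tight logical consequence.

The proof in this paper is simpler in the following respects:

- One construction gives all hardness results. It starts from maximum cut. Since every set of vertices determines a cut, no constraints are needed to enforce proper colorings or tours.
- One minimization finds a preferred model together with the exact probability bound, under both $z$- and $lex$-entailment. No algorithm for tight logical consequence is needed.
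- No earlier theorem on probabilistic logic or default reasoning is assumed. The reduction to logical entailment in [13, Theorem 6.1] is not used, and follows as a by-product.

Several ingredients are known. Small models go back to [6, 4], and the use of rankings as certificates follows the classical case [3]. Expressing lexicographic preference by penalties is standard [2], as is lexicographic search with an NP oracle [10]. The link between cuts and pairwise probabilities is familiar from correlation polytopes [17, 1]; see also [8] for early complexity results on probabilistic satisfiability and [7] for the hardness of Boole's union problem. We recall the device of adding weights through mutually exclusive atoms from the traveling salesman reduction in [12]. Our contribution is the program of Section 4 and the resulting short proof.

## 2 PRELIMINARIES

We recall the definitions of [13] in the propositional case.

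### 2.1 PROBABILISTIC LOGIC PROGRAMS

*Formulas* are Boolean combinations of $\top$, $\bot$, and finitely many ground atoms. A *world* is a set of atoms, and an *interpretation* $Pr$ is a probability distribution on worlds. A *conditional constraint* $(\psi|\phi)[l,u]$ consists of a formula $\psi$, a formula $\phi$ called its *premise*, and bounds $l,u\in[0,1]$. It is true in $Pr$ iff $Pr(\phi)=0$ or $Pr(\psi|\phi)\in[l,u]$, that is, iff

$$l\cdot Pr(\phi)\;\le\; Pr(\psi\wedge\phi)\;\le\; u\cdot Pr(\phi). \tag{1}$$

Thus, the models of a finite set of constraints form a convex polytope. The set is *satisfiable* iff this polytope is nonempty.

A *program* $P$ is a finite set of constraints with $l\le u$. Its *strict part* $S$ contains the constraints with interval $[0,0]$ or $[1,1]$. The others form its set $D$ of *defaults*. A *query* has the form $\exists(\beta|\alpha)[x,y]$, with formulas $\alpha,\beta$ and variables $x,y$. Programs and queries are *1-conjunctive* iff, in each expression $(\psi|\phi)$, the formula $\psi$ is an atom and $\phi$ is $\top$ or a conjunction of atoms.

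### 2.2 INHERITANCE WITH OVERRIDING

An interpretation *verifies* a default iff it satisfies the default and gives its premise probability 1. A set $H\subseteq D$ *tolerates* $d$ iff some model of $S\cup H$ verifies $d$. A ranking $\kappa\colon D\to\{0,1,\ldots\}$ is *admissible* iff, for all $d\in D$, every $H\subseteq D$ that does not tolerate $d$ has a member of rank below $\kappa(d)$. Subsets of a set that tolerates $d$ also tolerate $d$. Hence, $\kappa$ is admissible iff

$$\{d'\in D\mid \kappa(d')\ge\kappa(d)\}\ \text{ tolerates } d,\quad\text{for every } d\in D. \tag{2}$$

The program $P$ is *consistent* iff it has an admissible ranking.

Let $P$ be consistent. Its *$z$-partition* $(D_0,\ldots,D_k)$ is obtained in rounds: round $i$ removes the set $D_i$ of all remaining defaults that are tolerated by the set of remaining defaults. By (2), a remaining default of least $\kappa$-rank is always removed, so there are at most $|D|$ rounds. We write $z(d)=i$ for $d\in D_i$.

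Let $Pr$ and $Pr'$ be models of $S$.

- $Pr$ is *$z$-preferable* to $Pr'$ iff the largest $z(d)$ of a default $d$ that is not true is smaller for $Pr$ than for $Pr'$. This value is taken to be $-1$ if all defaults are true.
- $Pr$ is *$lex$-preferable* to $Pr'$ iff, for some $i$, it satisfies more members of $D_i$ than $Pr'$ does, and equally many members of each $D_j$ with $j>i$.

Given $s\in\{z,lex\}$ and a query $\exists(\beta|\alpha)[x,y]$, put

$$R=S\cup\{(\alpha|\top)[1,1]\}.$$

A model of $R$ is *$s$-minimal* iff no model of $R$ is $s$-preferable to it. The *tight answer* under $s$ is $\{x/l,y/u\}$, where $l$ and $u$ are the infimum and the supremum of $Pr(\beta)$ over the $s$-minimal models of $R$. If $R$ is unsatisfiable, then $l=1$ and $u=0$.

### 2.3 PROBLEMS AND COMPLEXITY CLASSES

The problem CONSISTENCY asks whether a given program is consistent. For fixed $s\in\{z,lex\}$, the problem TIGHT S-CONSEQUENCE asks for the tight answer under $s$, given a consistent program and a query. Bounds are rational numbers written in binary. Atoms that do not occur in the input can be marginalized out, so we ignore them.

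The class $F\Delta_2^P$ consists of the functions computable in polynomial time with an NP oracle. Hardness for it refers, as usual, to metric reductions [10]: an input is transformed into one instance of the target problem, and the output is recovered from the input and the answer to that instance, both in polynomial time.

## 3 MAIN THEOREM AND KEY IDEAS

We prove the following classification.

**Theorem 3.1 (Lukasiewicz [13])** *In both the general and the 1-conjunctive propositional case:*

*(a) CONSISTENCY is NP-complete.*

*(b) For each $s\in\{z,lex\}$, TIGHT S-CONSEQUENCE is $F\Delta_2^P$-complete.*

It suffices to show hardness in the 1-conjunctive case (Section 4) and membership in the general case (Section 5).

For hardness, we view a world as a cut of a graph. If every vertex is true with probability $1/2$, then an edge is more likely to be cut exactly when its ends are less likely to be both true. The latter event is a conjunction of two atoms, so it may serve as a premise. Conditional constraints multiply the probabilities of these events by the edge weights, and mutual exclusion adds the products.

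For membership, we express preference by an integer penalty $\pi_s$. As probabilities lie in $[0,1]$, minimizing $2\pi_s(Pr)+Pr(\beta)$ minimizes the penalty first and $Pr(\beta)$ second. The minimum is attained at a model of polynomial size, which an NP oracle can find.

## 4 HARDNESS

### 4.1 MAXIMUM CUTS

A *weighted graph* is a simple graph $G=(V,E)$ with at least two edges and with positive rational edge weights $w_e$ that sum to 1. In particular, $0<w_e<1$. For $X\subseteq V$, let $cut(X)$ be the total weight of the edges with exactly one end in $X$. Let $\mu=\max_X cut(X)$. We use two standard facts.

**Fact 4.1** *(a) Given a weighted graph and a rational $t\in[0,1)$, deciding whether $\mu\ge t$ is NP-hard. (b) Computing $\mu$ is $F\Delta_2^P$-hard.*

For (a), it is NP-hard to decide whether a graph has a cut with at least $K$ edges, where $1\le K\le|E|$ [5]; take equal weights and $t=(K-\frac12)/|E|$. Part (b) follows by the textbook methods of [10, 16], and the appendix gives a complete proof.

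### 4.2 THE PROGRAM

The program $P_G$ has one atom for each vertex, one for each edge, and one further atom $b$. Its constraints are

$$
\begin{array}{lll}
\text{(A)} & (v\,|\,\top)[\tfrac12,\tfrac12] & \text{for all } v\in V,\\[2pt]
\text{(B)} & (e\,|\,v\wedge v')[w_e,w_e] & \text{for all } e=\{v,v'\}\in E,\\[2pt]
\text{(C)} & (e\,|\,e')[0,0] & \text{for all distinct } e,e'\in E\cup\{b\}.
\end{array}
$$

It is 1-conjunctive and computable in polynomial time, and its strict part is (C). The next lemma contains all we need to know about it.

**Lemma 4.2** *(a) Some model of (C) verifies all defaults in (B). (b) $P_G$ is satisfiable, and the maximum of $Pr(b)$ over its models is $(1+\mu)/2$.*

**Proof.** For $X\subseteq V$, define $Pr_X$ by the following experiment. Draw an edge $e$ with probability $w_e$. Take the world $X\cup\{e\}$ if both ends of $e$ lie in $X$, and the world $X\cup\{b\}$ otherwise.

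Clearly, $Pr_X$ satisfies (C). It also satisfies (B): if both ends of $e$ lie in $X$, then the premise has probability 1 and $Pr_X(e)=w_e$, and otherwise the premise has probability 0. Taking $X=V$ proves (a).

The average $Pr=\frac12(Pr_X+Pr_{V\setminus X})$ satisfies (A), and by convexity also (B) and (C). An edge that is cut yields $b$ in both experiments, and any other edge yields $b$ in exactly one. Thus $Pr(b)=(1+cut(X))/2$, and the value $(1+\mu)/2$ is attained.

Conversely, let $Pr$ be any model of $P_G$. For $e=\{v,v'\}$, let $c_e$ be the probability that exactly one of $v,v'$ is true. By (A), we have $c_e=1-2Pr(v\wedge v')$. The sum $\sum_e w_ec_e$ is the expectation of $cut(I\cap V)$ for a random world $I$, and so is at most $\mu$. Using (C) and then (B), we get

$$Pr(b)\;\le\;1-\sum_{e\in E}Pr(e)\;\le\;1-\sum_{e\in E}w_e\,\frac{1-c_e}{2}\;\le\;\frac{1+\mu}{2}.\qquad\Box$$

**Example 4.3** Let $G$ be the triangle on $v_1,v_2,v_3$ with equal weights, so that $\mu=2/3$. Let $e=\{v_2,v_3\}$ and $X=\{v_1\}$. The above average gives the worlds $\{v_1,b\}$, $\{v_2,v_3,b\}$, and $\{v_2,v_3,e\}$ the probabilities $1/2$, $1/3$, and $1/6$. It attains $Pr(b)=5/6$.

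### 4.3 THE LOWER BOUNDS

**Proof of hardness in Theorem 3.1.** For rational $t\in[0,1)$, let $P_{G,t}$ be $P_G$ together with the default $(b|\top)[\frac{1+t}{2},1]$.

Each of $P_G$ and $P_{G,t}$ is consistent iff it is satisfiable. Indeed, if it is consistent, then (2), applied to a default of least rank, provides a model. If it is satisfiable, give rank 1 to the defaults in (B) and rank 0 to all others. The latter have premise $\top$, so any model of the program verifies them. For the former, (2) holds by Lemma 4.2 (a).

(a) By Lemma 4.2 (b), it follows that $P_{G,t}$ is consistent iff $\mu\ge t$. Now apply Fact 4.1 (a).

(b) The program $P_G$ is satisfiable, and hence consistent. Consider the query $\exists(b|\top)[x,y]$. Some model of $R$ satisfies all defaults. So, for both choices of $s$, the $s$-minimal models of $R$ are exactly the models of $P_G$. By Lemma 4.2 (b), the tight answer $\{x/l,y/u\}$ satisfies $\mu=2u-1$. Now apply Fact 4.1 (b). $\Box$

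## 5 MEMBERSHIP

### 5.1 SMALL MODELS

Given a finite set $\mathcal C$ of constraints, let $M$ be the product of the denominators of its bounds, let $r=2|\mathcal C|+1$, and let $N=(rM)^r$. An interpretation is *small* for $\mathcal C$ iff it is positive on at most $r$ worlds and its values are rational with a common denominator of at most $N$. Listing these worlds and their probabilities takes polynomially many bits, and constraints can be checked against the list in polynomial time.

**Lemma 5.1** *For every satisfiable $H\subseteq\mathcal C$ and every formula $\beta$, the minimum of $Pr(\beta)$ over the models of $H$ is attained at a model that is small for $\mathcal C$.*

**Proof.** By (1), the polytope of models of $H$ is defined by nonnegativity and at most $r$ further linear conditions, including $\sum_I Pr(I)=1$. After multiplication by $M$, their coefficients are integers of absolute value at most $M$. The linear function $Pr(\beta)$ attains its minimum at a vertex. If this vertex has $j$ nonzero coordinates, then these are the unique solution of $j$ of the further conditions, read as equations in these coordinates. Hence $j\le r$, and Cramer's rule gives a common denominator of at most $j!\,M^j\le N$. $\Box$

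In particular, satisfiability is in NP. So is toleration, since $H$ tolerates a default $d$ with premise $\phi$ iff $S\cup H\cup\{d,(\phi|\top)[1,1]\}$ is satisfiable.

### 5.2 PENALTIES

Let $P$ be consistent, and give each default $d$ the weight $(|D|+1)^{z(d)}$. For $H\subseteq D$, let $\pi_z(H)$ be the *maximum* and $\pi_{lex}(H)$ the *sum* of the weights in $D\setminus H$. Both are 0 if $H=D$. We write $\pi_s(Pr)$ for the penalty $\pi_s$ of the set of defaults true in $Pr$. Satisfying additional defaults never increases the penalty. Moreover, for models $Pr$ and $Pr'$ of $S$,

$$Pr \text{ is $s$-preferable to } Pr' \quad\text{iff}\quad \pi_s(Pr)<\pi_s(Pr'). \tag{3}$$

For $s=z$, this restates the definition. For $s=lex$, it holds because digit $i$ of $\pi_{lex}(H)$ in base $|D|+1$ is $|D_i\setminus H|$.

### 5.3 THE UPPER BOUNDS

**Proof of membership in Theorem 3.1.** (a) Only the order of the ranks matters in (2). So guess a ranking with values below $|D|$, and a certificate for each of the $|D|$ toleration statements in (2).

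(b) Compute the $z$-partition from its definition, using at most $|D|^2$ oracle calls. Ask whether $R$ is satisfiable, and return $\{x/1,y/0\}$ if it is not. Otherwise, consider on the models of $R$ the function

$$f(Pr)=2\pi_s(Pr)+Pr(\beta).$$

Penalties are integers. So, by (3), any minimizer of $f$ is $s$-minimal and has the least value of $Pr(\beta)$ among the $s$-minimal models. This value is the required bound $l$.

Some minimizer is small for $\mathcal C=R\cup D$. To see this, take any model $Pr$ of $R$, and apply Lemma 5.1 to the set of members of $\mathcal C$ that are true in $Pr$. We obtain a small model of $R$ for which neither summand of $f$ is larger. As there are only finitely many small models, one of them minimizes $f$.

Distinct values of $f$ on small models differ by at least $1/N^2$, so the integers $\lfloor N^2f(Pr)\rfloor$ order these models exactly as $f$ does. Encode each small model $Pr$ of $R$ by this integer in binary, followed by the list describing $Pr$, using fields of fixed polynomial length. Such strings are recognizable in polynomial time. We can therefore find the lexicographically least one bit by bit, asking the oracle whether a given prefix can be completed. It describes a minimizer $Pr$, from which we compute $l=Pr(\beta)$ exactly. The same procedure for $\neg\beta$ gives $1-u$. $\Box$

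This completes the proof of Theorem 3.1.

### 5.4 REDUCTION TO LOGICAL ENTAILMENT

The penalties also give the result behind the algorithms of [13]. There, subsets of $D$ are compared as in Section 2.2, with the members of a set in the role of the true defaults. Thus, $H$ is $s$-preferable to $H'$ iff $\pi_s(H)<\pi_s(H')$.

**Corollary 5.2 ([13, Theorem 6.1])** *Let $P$ be consistent, let $s\in\{z,lex\}$, and let $\{x/l,y/u\}$ be the tight answer to $\exists(\beta|\alpha)[x,y]$. If $R$ is unsatisfiable, then $l=1$ and $u=0$. Otherwise,*

$$l=\min_{H\in\mathcal D}\ \inf_{Pr\models R\cup H}Pr(\beta),\qquad u=\max_{H\in\mathcal D}\ \sup_{Pr\models R\cup H}Pr(\beta),$$

*where $\mathcal D$ contains the $s$-minimal sets among all $H\subseteq D$ with $R\cup H$ satisfiable.*

**Proof.** The first case holds by definition. In the second, let $p$ be the least penalty of a model of $R$. If $Pr\models R\cup H$, then $p\le\pi_s(Pr)\le\pi_s(H)$. Both are equalities when $Pr$ is $s$-minimal and $H$ is its set of true defaults. Hence, the sets in $\mathcal D$ are those of penalty $p$ with $R\cup H$ satisfiable, and the $s$-minimal models of $R$ are exactly the models of the sets $R\cup H$ with $H\in\mathcal D$. $\Box$

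This argument also covers real bounds and, by grounding, programs with variables.

## 6 SUMMARY AND OUTLOOK

We derived the propositional complexity of consistency and of tight $z$- and $lex$-consequence from one encoding of maximum cut and one minimization over small models. The encoding shows that computing tight consequences is $F\Delta_2^P$-hard even when no default is overridden, all intervals in the program are points, and all premises have at most two atoms. It would be interesting to find an equally short argument for premises with at most one atom.

## APPENDIX: PROOF OF FACT 4.1 (b)

We combine Krentel's argument [10] with the usual triangle gadget for maximum cut, a problem whose NP-hardness goes back to Karp [9] (see [16]).

Fix a polynomial-time machine with a SAT oracle, and an input. We may assume that, whatever answers it receives, the machine keeps its time bound and asks exactly $n\ge1$ queries. Call $a\in\{0,1\}^n$ *supported* iff, in the run with answers $a$, every query answered by 1 is satisfiable. The correct answer sequence $a^*$ is the lexicographically greatest supported one: a greater sequence, at its first difference from $a^*$, answers 1 to an unsatisfiable query.

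Given satisfying assignments for the queries answered by 1, support can be checked in polynomial time. So we can build in polynomial time a circuit of $g\ge1$ binary NAND gates, with inputs $a_1,\ldots,a_n$ and auxiliary inputs, which accepts for some auxiliary input iff $a$ is supported.

Take as vertices the inputs, the gates, and a new vertex $o$. Identify cuts with 0/1-labelings in which $o$ has label 0. For each gate $c$ with arguments $p$ and $q$, add the triangles $pqc$, $pco$, and $qco$. Also join the output gate to $o$. Give all these edges weight $2^n$, allowing loops and parallel edges for now.

A triangle has no cut edge if its labels are equal, and two otherwise. The three triangles of $c$ all have two cut edges iff the labels satisfy $c=\mathrm{NAND}(p,q)$. Thus, at most $6g+1$ edges are cut, with equality exactly for the accepting computations of the circuit.

Finally, join each $a_i$ to $o$ by an edge of weight $2^{n-i}$. These weights sum to less than $2^n$. The maximum cut therefore has weight $(6g+1)2^n+a^*$, where $a^*$ is read as a binary number. Delete loops, merge parallel edges by adding their weights, and divide all weights by their total $W$. For the resulting weighted graph, $a^*=\mu W \bmod 2^n$. From $a^*$, we obtain the output of the machine in polynomial time. $\Box$

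## References

[1] M. M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[2] F. Dupin de Saint-Cyr, J. Lang, and T. Schiex. Penalty logic and its link with Dempster-Shafer theory. In *Proceedings UAI-94*, 1994.

[3] T. Eiter and T. Lukasiewicz. Default reasoning from conditional knowledge bases: Complexity and tractable cases. *Artif. Intell.*, 124(2):169–241, 2000.

[4] R. Fagin, J. Y. Halpern, and N. Megiddo. A logic for reasoning about probabilities. *Inf. Comput.*, 87:78–128, 1990.

[5] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theor. Comput. Sci.*, 1:237–267, 1976.

[6] G. Georgakopoulos, D. Kavvadias, and C. H. Papadimitriou. Probabilistic satisfiability. *J. Complexity*, 4:1–11, 1988.

[7] P. Kaski, H. Mannila, and C. K. Mohapatra. Optimal union probability interval is NP-hard. arXiv:2605.03556, 2026.

[8] D. Kavvadias and C. H. Papadimitriou. A linear programming approach to reasoning about probabilities. *Ann. Math. Artif. Intell.*, 1:189–205, 1990.

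[9] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

[10] M. W. Krentel. The complexity of optimization problems. *J. Comput. Syst. Sci.*, 36:490–509, 1988.

[11] T. Lukasiewicz. Probabilistic deduction with conditional constraints over basic events. *J. Artif. Intell. Res.*, 10:199–241, 1999. arXiv:1105.5461.

[12] T. Lukasiewicz. Probabilistic logic programming with conditional constraints. *ACM Trans. Comput. Log.*, 2(3):289–339, 2001.

[13] T. Lukasiewicz. Probabilistic logic programming under inheritance with overriding. In *Proceedings UAI-01*, pages 329–336, 2001. arXiv:1301.2290.

[14] T. Lukasiewicz. Weak nonmonotonic probabilistic logics. *Artif. Intell.*, 168:119–161, 2005.

[15] T. Lukasiewicz. Nonmonotonic probabilistic logics under variable-strength inheritance with overriding: Complexity, algorithms, and implementation. *Int. J. Approx. Reasoning*, 44(3):301–321, 2007.

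[16] C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

[17] I. Pitowsky. Correlation polytopes: Their geometry and complexity. *Math. Program.*, 50:395–414, 1991.
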